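\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}
\title{Stable Learning from One Sample of a Markov Random Field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many training sets are a single snapshot of a network, in which every example is correlated with every other. For independent data, the generalization gap of a $\gamma$-uniformly stable algorithm is $O(\gamma\log(1/\delta)+\sqrt{\log(1/\delta)/n})$, and this is optimal. For Markov random fields, the standard concentration argument gives a stability term of order $\gamma\sqrt n$ instead. We remove this loss. We first determine the {\em expected} gap, and show that rapid mixing alone does not control it. We then prove the optimal {\em high probability} bound, with no extra logarithm, for every distribution that can be sampled so that small changes spread to few coordinates. This covers Dobrushin dependence on arbitrary graphs, the ferromagnetic Ising model at all temperatures above the critical one, and the hard-core model throughout its uniqueness regime. For bounded-degree fields with conditional probabilities bounded below, an $O(\gamma)$ expected gap at each example under every conditioning already implies the optimal tail. Our bounds also apply to losses that are not sums over examples.
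\end{abstract}

\section{Introduction}
Algorithmic stability is one of the main tools for proving that a learning algorithm generalizes. It applies to regularized risk minimization and to gradient methods, including settings where uniform convergence fails \citep{sss}. Its sharpest guarantees assume independent examples, and network data do not satisfy this assumption. For example, suppose that a platform trains a model to predict which of its users will adopt a product. Friends influence each other, so the $n$ labels form one draw from a Markov random field, and the platform sees no second draw.

For independent data, the theory is now complete up to constants. If the loss lies in $[0,L]$ and changes by at most $\gamma$ when one training example is replaced, then with probability $1-\delta$ the generalization gap is
\begin{equation}\label{eq:iid}
O\left(\gamma\log\frac e\delta+L\sqrt{\frac{\log (e/\delta)}n}\right),
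\end{equation}
and no better bound is possible \citep{nn1,nn2}. For weakly dependent random fields, the standard approach is to apply a bounded differences inequality to the gap. This yields a term of order $\gamma\sqrt n$. The resulting bound is vacuous at $\gamma\asymp n^{-1/2}$, which is the stability of optimally tuned algorithms for convex learning.

We ask which random fields admit the bound \eqref{eq:iid}. Our answer is in terms of {\em damage}. Fix some of the examples, generate the others from their conditional law, and then repeat with the same random bits after altering a few of the fixed examples. We show that \eqref{eq:iid} holds whenever this can be done so that few of the generated examples change.

\subsection{Our Contributions}
Our results connect stability to correlation decay in spin systems.
\begin{enumerate}
\item {\bf Expected Gap.} The worst expected gap equals $\gamma$ times a transport coefficient, which is an averaged form of {\em coupling independence}; see Proposition~\ref{prop:exp}. Rapid mixing does not bound this coefficient. There is a rapidly mixing Ising model on which an $n^{-1/2}$-stable algorithm has a constant gap; see Proposition~\ref{prop:lb}.
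\item {\bf Optimal High Probability Bound.} We introduce the {\em bounded damage property} and prove that it implies \eqref{eq:iid} at every confidence level; see Theorem~\ref{thm:main}. The algorithm needs no knowledge of the dependence, and the loss need not be additive.
\item {\bf Reaching the Phase Transition.} We verify the property in the following cases.
\begin{enumerate}
\item {\bf Arbitrary Graphs.} It holds whenever the worst-case influences of each example are summable. This gives \eqref{eq:iid} under Dobrushin's condition with any coefficient below $1$ (Corollary~\ref{cor:dob}), and for ferromagnetic Ising models of bounded susceptibility (Corollary~\ref{cor:ising}). For the zero-field model on boxes of $\mathbb Z^d$, the bound holds {\em if and only if} the temperature is above the critical one.
\item {\bf Bounded Degree.} Here the property is equivalent to coupling independence. Thus generalization in expectation, under all conditionings, implies the optimal tail (Corollary~\ref{cor:equiv}). We also obtain \eqref{eq:iid} for the hard-core model up to the tree uniqueness threshold (Corollary~\ref{cor:hc}).
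\end{enumerate}
\item {\bf Convex Learning.} In all these models, regularized risk minimization has dimension-free excess risk $O(\sqrt{\log(e/\delta)/n})$; see Corollary~\ref{cor:sco}. The bounded differences argument gives only $n^{-1/4}$.
\end{enumerate}

\subsection{Related Work}
The first exponential bound under uniform stability is due to \citet{be}, and it contains the term $\gamma\sqrt n$. For independent data, \citet{fv18,fv19} and \citet{bkz} reduced the loss to a logarithm, and \citet{nn1} removed it. For matching lower bounds, see \citet{nn2} and \citet{dew}. \citet{llk} treated pairwise losses, with an additional factor $\log n$.

Two lines of work allow dependence. The first concerns time series and dependency graphs. \citet{mr} gave stability bounds for $\varphi$-mixing and $\beta$-mixing sequences, and \citet{fu} came within logarithmic factors of the $n^{-1/2}$ rate for $\psi$-mixing sequences. \citet{zlww} assumed that non-adjacent sets of examples are exactly independent. Markov random fields fall outside these models. They generally have no time order, and in a connected ferromagnet no two examples are independent.

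The second line studies learning from a single sample of a random field. \citet{dddj} proved learnability results under Dobrushin's condition, and a recent preprint studies uniform convergence and agnostic learning in that model \citep{ucd}. These results concern the complexity of a hypothesis class. The works closest to ours are \citet{lhg} and \citet{hb}, which combine notions of stability with concentration inequalities for weakly dependent variables (see, e.g., \citealt{kulske}). To our knowledge, \eqref{eq:iid} was not known under Dobrushin's condition, even up to logarithmic factors.

Finally, we use several ideas from other work. Lemma~\ref{lem:cube} is an averaged version of the fixed-point argument of \citet{nn1}. We combine it with correlated sampling \citep{kt} and sequential symmetrization \citep{rst}. Randomizing a partition and reweighting by inclusion probabilities is a device from experiments with interference \citep{uy,jfk}. Coupling independence comes from the sampling literature \citep{cz,cf}. From that literature we also take a decay argument of \citet{cfgzz} and the shattering of a graph by random conditioning \citep{clv21}.

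\section{Formulation and Assumptions}
The training set $Z=(Z_1,\dots,Z_n)$ is drawn from a distribution $P$ on $\cZ^n$ with support $\Omega$. The set $\cZ$ is finite, and its size does not enter our main bound. The test set $Z'$ is an independent draw from $P$. We write $d$ for the Hamming distance, $W$ for the $1$-Wasserstein distance with cost $d$, and $\|X\|_p=(\E|X|^p)^{1/p}$.

\subsection{Stable Algorithms}
An algorithm $\cA$ maps a training set to a hypothesis. Example $i$ has a loss function $\ell_i$ with values in $[0,L]$. The index allows the loss to use fixed features of node $i$.

\begin{definition}[Uniform Stability]
The algorithm is {\em $\gamma$-uniformly stable} if $|\ell_i(\cA(s),a)-\ell_i(\cA(s'),a)|\le\gamma\, d(s,s')$ for all $i\in[n]$, $a\in\cZ$ and $s,s'\in\cZ^n$.
\end{definition}

Our proof needs a larger class of losses. Below, $f(s,z)$ stands for the total loss on $z$ of the hypothesis trained on $s$.

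\begin{definition}[Stable Score]
A function $f:\Omega\times\Omega\to\mathbb R$ is an {\em $(L,\gamma)$-stable score} if for all $s,s',z,z'\in\Omega$,
\begin{align*}
|f(s,z)-f(s,z')|&\le L\,d(z,z'),\\
|f(s,z)-f(s,z')-f(s',z)+f(s',z')|&\le\gamma\, d(s,s')\,d(z,z').
\end{align*}
Its {\em generalization gap} is $\Gap(f):=\frac1n\left(\E[f(Z,Z')\mid Z]-f(Z,Z)\right)$.
\end{definition}

For a $\gamma$-uniformly stable algorithm, $f(s,z)=\sum_i\ell_i(\cA(s),z_i)$ is $(L,2\gamma)$-stable, and $\Gap(f)$ is the population risk minus the empirical risk.

\begin{remark}[Non-additive Losses]
Suppose that the loss at node $i$ depends on a neighborhood of $i$, as in a graph neural network, and that each node lies in at most $k$ neighborhoods. Then the score is $(kL,2k\gamma)$-stable. Similarly, the pairwise score $\frac1{n-1}\sum_{i\ne j}\ell(\cA(s),z_i,z_j)$ is $(2L,4\gamma)$-stable.
\end{remark}

\subsection{Dependence}
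A {\em pinning} on $B\subseteq[n]$ is a value $\tau$ of $Z_B$ that has positive probability. Coordinates outside $B$ are {\em free}. We write $P^\tau$ for the law of $Z$ given $Z_B=\tau$, and $P^\tau_j$ for its $j$-th marginal. We call $P$ a {\em Markov random field} on a graph $G$ if it is a product of nonnegative functions of the cliques of $G$.

\begin{definition}[Coupling Independence]
For $\eta\ge1$, the distribution $P$ is {\em $\eta$-coupling independent} if $W(P^\tau,P^{\tau'})\le\eta\, d(\tau,\tau')$ for any two pinnings on the same set.
\end{definition}

When $P$ has full support, it suffices by the triangle inequality to check pinnings that differ in one coordinate.

\begin{definition}[Influence]
Let $P$ have full support. For $l\ne j$, the {\em influence} $A_{lj}$ of $j$ on $l$ is the maximum of $\TV(P_l^\tau,P_l^{\tau'})$ over pinnings $\tau,\tau'$ that differ only at $j$ and leave $l$ free. We set $A_{jj}=0$. The {\em Dobrushin matrix} $M$ is defined in the same way, using only pinnings on $[n]\setminus\{l\}$.
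\end{definition}

\section{Expected Gap}
We begin with the expectation, which shows what kind of assumption is needed.

\subsection{An Exact Formula}
Let $K(P)$ be the smallest $K$ such that
\[\left|\E\left[\ell_j(\cA(Z),Z_j')-\ell_j(\cA(Z),Z_j)\right]\right|\le K\gamma\]
for every pinning $\tau$, free coordinate $j$, bounded loss and $\gamma$-uniformly stable algorithm, where $Z,Z'\sim P^\tau$ are independent. For independent data, $K(P)\le1$.

\begin{proposition}[Expected Gap]\label{prop:exp}
Write $\tau a$ for the extension of $\tau$ by $Z_j=a$. Then
\[K(P)=\max_{\tau,j}\sum_aP_j^\tau(a)\,W(P^{\tau a},P^\tau).\]
In particular, $\eta$-coupling independence implies $K(P)\le\eta$. Conversely, if $P_j^\tau(a)\ge b>0$ for all $\tau$, free $j$ and $a\in\cZ$, then $P$ is $\max\{1,K(P)/b\}$-coupling independent.
\end{proposition}
\begin{proof}
Let $\varphi_a(s)=\ell_j(\cA(s),a)$. The expected gap at $j$ is $\sum_aP_j^\tau(a)(\E_{P^\tau}\varphi_a-\E_{P^{\tau a}}\varphi_a)$. Stability says that each $\varphi_a$ is $\gamma$-Lipschitz. Any family of nonnegative $\gamma$-Lipschitz functions arises from the algorithm that outputs $a\mapsto\varphi_a(s)$. The formula follows by Kantorovich duality. The sum is at most $\eta$ by convexity of $W$. By the triangle inequality, it is at least $b\,W(P^{\tau a},P^{\tau a'})$ for any $a\ne a'$.
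\end{proof}

\subsection{Lower Bound under Rapid Mixing}
One might hope that concentration of measure suffices for \eqref{eq:iid}. Consider an Ising model $P(z)\propto\exp(\frac12z^\top Jz)$ on $\{\pm1\}^n$ with $\|J\|_{\rm op}\le\frac14$. Adding $I/4$ to $J$ does not change $P$, so the Poincar\'e inequality of \citet{ekz} gives
\begin{equation}\label{eq:poincare}
\Var(\varphi)\le2\sum_j\E\,\Var(\varphi\mid Z_{[n]\setminus\{j\}})\quad\text{for every }\varphi.
\end{equation}
These models also satisfy a modified log-Sobolev inequality \citep{ajkpv}, so Lipschitz functions concentrate as they do for independent data.

\begin{proposition}[Rapid Mixing Is Not Enough]\label{prop:lb}
There is a constant $c>0$ such that for every power of two $n\ge 2$, some model as above admits an $n^{-1/2}$-uniformly stable algorithm with $L=1$ and expected gap at least $c$.
\end{proposition}
\begin{proof}
Let $H$ be a Hadamard matrix of order $n/2$, and set
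\[J=\frac1{4\sqrt{n/2}}\begin{pmatrix}0&H\\H^\top&0\end{pmatrix},\qquad h(s)=Js,\qquad\ell_i(\cA(s),a)=\frac{1-a\tanh h_i(s)}2.\]
This algorithm is $n^{-1/2}$-uniformly stable. We have $\E Z_i'=0$, and the conditional mean of $Z_i$ given the other coordinates is $\tanh h_i(Z)$. Hence the expected gap is $\frac1{2n}\sum_i\E\tanh^2h_i(Z)$.

Since $J^2=I/16$, we always have $\frac1n\sum_ih_i^2=\frac1{16}$. Also $\E h_i=0$ and $\sum_jJ_{ij}^2=\frac1{16}$. Applying \eqref{eq:poincare} to $h_i$ and then to $h_i^2$ gives $\E h_i^4=O(1)$. By the Paley--Zygmund inequality, $h_i^2\ge\frac1{32}$ with constant probability when $i$ is uniform, which proves the claim.
\end{proof}

\section{High Probability Bound}
By Proposition~\ref{prop:lb}, an argument that uses only concentration cannot avoid the term $\gamma\sqrt n$. We use couplings instead.

\subsection{Background: Fixed Points and Correlated Sampling}
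\subsubsection{The Fixed-Point Argument}
For independent data, \citet{nn1} reduce the problem to a sum $\sum_k\sigma_ku_k(\sigma)$ over random signs. They interpret $\E\prod_k(1+\sigma_ku_k(\sigma))$ as the expected number of fixed points of a random map on the cube. This number is bounded when each sign has a uniformly small effect on every $u_k$.

\subsubsection{Correlated Sampling}
The following standard fact lets us sample from many distributions with one source of randomness.

\begin{lemma}[\citealt{kt}]\label{lem:cs}
There is a random map $\omega$ from distributions on $\cZ$ to $\cZ$ such that $\omega(q)\sim q$ and $\Prb[\omega(q)\ne\omega(q')]\le2\,\TV(q,q')$ for all $q,q'$.
\end{lemma}

We call $\omega$ a {\em seed}. The {\em sequential sampler} extends a pinning by visiting the free coordinates in some order. At each one, it applies an independent seed to the current conditional marginal.

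\subsubsection{Challenges}
Dependence creates two difficulties. First, changing one example changes the law of the others, so a single sign can have a large effect on some runs. We therefore need a fixed-point bound that uses only average effects. Second, the gap centers each loss at its marginal mean, whereas symmetrization requires a conditional mean. The difference between these means is another generalization gap, and it is no longer additive. We will make it small by restricting to a random set of coordinates.

\subsection{Bounded Damage}
Coupling independence allows a different coupling for each pair of pinnings. We ask for one coupling that serves all pairs, with an exponential moment.

\begin{definition}[Bounded Damage Property]
For $\kappa\ge1$, the distribution $P$ has the {\em $\kappa$-bounded damage property} (or {\em $\kappa$-BDP}) if for every $B\subseteq[n]$ there is a random map $\Gamma_B$ from pinnings on $B$ to $\Omega$ such that, for all $\tau,\tau'$,
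\[\Gamma_B(\tau)\sim P^\tau\quad\text{and}\quad\E\exp\left(\frac{d(\Gamma_B(\tau),\Gamma_B(\tau'))}\kappa\right)\le e^{d(\tau,\tau')}.\]
\end{definition}

Product distributions have the $1$-BDP. The $\kappa$-BDP passes from $P$ to every $P^\tau$, and it implies $\kappa$-coupling independence by Jensen's inequality. The next two results, proved in the appendix, derive it from familiar conditions.

\begin{proposition}[Summable Influences]\label{prop:infl}
Suppose that $P$ has full support and $\sum_lA_{lj}\le\eta$ for every $j$. Then $P$ has the $\kappa$-BDP with $\kappa=(2+8\eta)^{\lceil16(\eta+1)\rceil+1}$.
\end{proposition}

\begin{proposition}[Bounded Degree]\label{prop:deg}
Suppose that $P$ is an $\eta$-coupling independent Markov random field on a graph of maximum degree at most $\Delta$, where $\Delta\ge1$. Then $P$ has the $\kappa$-BDP with $\kappa=(2\Delta)^{O(\eta^2)}$.
\end{proposition}

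Neither result requires $\eta$ to be small.

\subsection{The Main Bound}
We say that $P$ {\em has the i.i.d.\ rate with constant $C$} if, for all $L,\gamma\ge0$, every $(L,\gamma)$-stable score $f$ satisfies
\[\|\Gap(f)\|_p\le C\left(\gamma p+L\sqrt{\frac pn}\right)\quad\text{for all }p\ge1.\]
Markov's inequality with $p=\log(e/\delta)$ then gives
\[|\Gap(f)|\le eC\left(\gamma\log\frac e\delta+L\sqrt{\frac{\log(e/\delta)}n}\right)\quad\text{with probability at least }1-\delta.\]

\begin{theorem}[Upper Bound]\label{thm:main}
Every distribution with the $\kappa$-BDP has the i.i.d.\ rate with constant $150\kappa^2$.
\end{theorem}

Together with the trivial bound $|\Gap(f)|\le L$, this is optimal in $n$, $\gamma$, $L$ and $p$. Indeed, for independent data the largest $L_p$ gap of a $\gamma$-uniformly stable algorithm has order $\min\{L,\gamma p+L\sqrt{p/n}\}$ \citep{nn2}.

\subsection{Implications of Theorem \ref{thm:main}}
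We first consider Dobrushin's condition, which places no restriction on the graph. It has a column form and a row form, and a symmetric bound on $M$ verifies both at once.

\begin{corollary}[Dobrushin's Condition]\label{cor:dob}
Let $P$ have full support and let $\alpha<1$.
\begin{enumerate}
\item If $\sum_lM_{lj}\le\alpha$ for all $j$, then $P$ has the i.i.d.\ rate with a constant depending only on $\alpha$.
\item If $\sum_jM_{lj}\le\alpha$ for all $l$, and all single-coordinate conditional probabilities are at least $b>0$, then $P$ has the i.i.d.\ rate with a constant depending only on $\alpha$ and $b$.
\end{enumerate}
\end{corollary}
\begin{proof}
We recall the comparison argument of \citet{dob}. Let $\tau,\tau'$ differ only at $j$. Run the Glauber dynamics of $P^\tau$ and $P^{\tau'}$ together, updating the same random free coordinate with an optimal coupling. A stationary law of the pair is a coupling of $P^\tau$ and $P^{\tau'}$. Its vector $x$ of disagreement probabilities satisfies $x\le e_j+Mx$. In both cases $\sum_kM^k$ converges, so $A\le\sum_{k\ge1}M^k$ entrywise.

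In the first case, the column sums of $A$ are therefore at most $\alpha/(1-\alpha)$. In the second case, the row sums are. Take a pinning that leaves $j,l$ free and whose extensions at $j$ attain $A_{lj}$. Under it, the total variation distance between the law of $(Z_j,Z_l)$ and the product of its marginals is at least $bA_{lj}$ and at most $A_{jl}$. Thus the column sums are at most $\alpha/(b(1-\alpha))$. Now apply Proposition~\ref{prop:infl} and Theorem~\ref{thm:main}.
\end{proof}

For ferromagnets, we can go beyond Dobrushin's condition. Let
\[P(z)\propto\exp\Big(\sum_{i<j}J_{ij}z_iz_j+\sum_ih_iz_i\Big),\qquad z\in\{\pm1\}^n,\quad J_{ij}\ge0.\]
Write $\langle\cdot\rangle_0$ for the expectation when $h=0$, and define the {\em susceptibility} at $j$ by $\chi_j=\sum_l\langle z_jz_l\rangle_0$.

\begin{corollary}[Ferromagnetic Ising Model]\label{cor:ising}
For every $h$, the distribution $P$ has the i.i.d.\ rate with a constant depending only on $\max_j\chi_j$. When $h=0$, every valid constant is at least $(\frac1{8n}\sum_j\chi_j)^{1/2}$.
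\end{corollary}
\begin{proof}
Switching $z_j$ from $-1$ to $+1$ cannot decrease the conditional mean of $z_l$, by the FKG inequality. \citet{dss} proved that among all external fields, including the infinite ones that represent pinnings, the increase is largest at zero field. There it equals $2\langle z_jz_l\rangle_0$. Hence $A_{lj}\le\langle z_jz_l\rangle_0$, and Proposition~\ref{prop:infl} applies. For the converse, the $(1,0)$-stable score $f(s,z)=\frac12\sum_iz_i$ has $\|\Gap(f)\|_2^2=\frac1{4n^2}\sum_j\chi_j$.
\end{proof}

For example, take boxes in $\mathbb Z^d$, $d\ge2$, with free boundary, zero field and inverse temperature $\beta$. By Griffiths' inequalities, each $\chi_j$ is at most the infinite-volume susceptibility, and their average converges to it. That quantity is finite exactly when $\beta$ is below the critical value $\beta_c$ \citep{simon,abf}. So the i.i.d.\ rate holds uniformly over boxes if and only if $\beta<\beta_c$.

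On graphs of bounded degree, Propositions~\ref{prop:exp} and~\ref{prop:deg} show that the expectation controls the entire tail.

\begin{corollary}[From Expectation to High Probability]\label{cor:equiv}
Consider a family of Markov random fields with degrees at most $\Delta$ and single-coordinate conditional probabilities at least $b>0$. The following are equivalent, with constants uniform over the family:
\begin{enumerate}
\item $K(P)$ is bounded;
\item $P$ is coupling independent;
\item $P$ has the bounded damage property.
\end{enumerate}
Each implies that every $P^\tau$, viewed as a law on its free coordinates, has the i.i.d.\ rate with a uniform constant.
\end{corollary}

Proposition~\ref{prop:deg} also allows hard constraints. The {\em hard-core model} with fugacity $\lambda$ gives each independent set $I$ of a graph a probability proportional to $\lambda^{|I|}$. Its uniqueness threshold on the $\Delta$-regular tree is $\lambda_c(\Delta)=(\Delta-1)^{\Delta-1}/(\Delta-2)^\Delta$.

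\begin{corollary}[Hard-Core Model]\label{cor:hc}
Let $\Delta\ge3$ and $\lambda<\lambda_c(\Delta)$. On every graph of maximum degree at most $\Delta$, the hard-core model has the i.i.d.\ rate with a constant depending only on $\lambda$ and $\Delta$.
\end{corollary}
\begin{proof}
In this regime, $W(P^\tau,P^{\tau'})$ is at most a constant depending on $\lambda,\Delta$ whenever $d(\tau,\tau')=1$ (\citealt{cf}, using the tree bounds of \citealt{clv20}). Any two pinnings on the same set are joined by $d(\tau,\tau')$ such steps, first removing vertices and then adding them. So Proposition~\ref{prop:deg} applies.
\end{proof}

Finally, we turn to convex learning. Let $R(w)=\frac1n\sum_i\E\,\ell_i(w,Z_i')$.

\begin{corollary}[Convex Learning]\label{cor:sco}
Let $P$ have the $\kappa$-BDP, and let each $\ell_i(\cdot,a)$ be convex and $1$-Lipschitz on the unit ball of a Hilbert space. Set $\mu=\sqrt{\log(2e/\delta)/n}$, and let $\widehat w$ minimize $\frac1n\sum_i\ell_i(w,Z_i)+\frac\mu2\|w\|^2$ over the ball. Then $R(\widehat w)-\min_wR(w)=O(\kappa^2\mu)$ with probability at least $1-\delta$.
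\end{corollary}
\begin{proof}
After adding $1-\ell_i(0,a)$ to the loss, we may take $L=2$. By strong convexity, $\widehat w$ is $2/(\mu n)$-uniformly stable. Its empirical risk exceeds that of a minimizer $w^*$ of $R$ by at most $\mu/2$. Apply Theorem~\ref{thm:main} to $\widehat w$ and to the constant algorithm $w^*$.
\end{proof}

\subsection{Discussion: The Role of the Constants}
Theorem~\ref{thm:main} is polynomial in $\kappa$, but our bounds on $\kappa$ are at least exponential in $\eta$. We therefore determine the rate at each fixed subcritical parameter, but not the growth of the constant near criticality. We also do not know whether coupling independence alone suffices when degrees are unbounded.

\section{Proof of Theorem \ref{thm:main}}
Fix $p\ge1$. Given a pinning $\tau$ with $m\ge1$ free coordinates, draw $Z,Z'\sim P^\tau$ independently. For a score $f$ on the support of $P^\tau$, put
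\[G(f):=f(Z,Z)-\E[f(Z,Z')\mid Z].\]
Let $C_*$ be the smallest constant such that
\begin{equation}\label{eq:best}
\|G(f)\|_p\le C_*\left(\gamma mp+L\sqrt{mp}\right)
\end{equation}
for all such pinnings, all $L,\gamma$ and all $(L,\gamma)$-stable $f$. Since $|G(f)|\le Lm$, we have $C_*\le\sqrt n<\infty$. We will bound $C_*$ by $O(\kappa^2)$ plus a small multiple of itself.

Call a score {\em $(L,\gamma)$-additive} if it has the form $\sum_{j\text{ free}}g_j(s,z_j)$, where for all $a,a'$ in the support of $P_j^\tau$,
\begin{equation}\label{eq:add}
\begin{split}
|g_j(s,a)-g_j(s,a')|&\le L,\\
|g_j(s,a)-g_j(s,a')-g_j(s',a)+g_j(s',a')|&\le\gamma\, d(s,s').
\end{split}
\end{equation}
Let $C_{\rm add}\le C_*$ be the smallest constant in \eqref{eq:best} for these scores.

From now on, fix a pinning, rename its conditional law $P$, and label its free coordinates $1,\dots,m$. This law has the $\kappa$-BDP. Let $\pi=(j_1,\dots,j_m)$ be a uniformly random ordering of $[m]$, and let $B_k=\{j_1,\dots,j_k\}$.

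\subsection{Reduction to Additive Scores}
\begin{lemma}[Reduction]\label{lem:reduce}
We have $C_*\le2\kappa\, C_{\rm add}$.
\end{lemma}
\begin{proof}
Let $f$ be $(L,\gamma)$-stable. For a pinning $\tau$ on $B$ and $j\notin B$, define
\[g_j^\tau(s,a)=\E[f(s,Z')\mid Z'_B=\tau,\ Z_j'=a]-\E[f(s,Z')\mid Z'_B=\tau].\]
Reveal the coordinates of $z$ in the order $\pi$ and telescope. Given $B_k$, the next coordinate is uniform outside $B_k$. Averaging over $\pi$ therefore gives
\[f(s,z)-\E f(s,Z')=\sum_{k=0}^{m-1}\frac1{m-k}\,\E_\pi\sum_{j\notin B_k}g_j^{z_{B_k}}(s,z_j).\]
Each $g_j^\tau(s,\cdot)$ has mean zero under $P_j^\tau$. By $\kappa$-coupling independence, it satisfies \eqref{eq:add} with parameters $(\kappa L,\kappa\gamma)$. Put $s=z=Z$. For a fixed set $B_k$, condition on $Z_{B_k}=\tau$ and apply the definition of $C_{\rm add}$ to $P^\tau$. By Minkowski's inequality,
\[\|G(f)\|_p\le\kappa C_{\rm add}\sum_{k=0}^{m-1}\left(\gamma p+L\sqrt{\frac p{m-k}}\right)\le2\kappa C_{\rm add}\left(\gamma mp+L\sqrt{mp}\right).\qedhere\]
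\end{proof}

Now fix an $(L,\gamma)$-additive score $f=\sum_jg_j$. We may assume $L>0$. We split $f$ into two terms.

\begin{definition}[Random Window]
Let $w=\lceil m/(100\kappa^2)\rceil$, and call $B_w$ the {\em window}. Define
\[Y(s,z):=\E_\pi\sum_{k=1}^w\Big(g_{j_k}(s,z_{j_k})-\E\big[g_{j_k}(s,Z'_{j_k})\mid Z'_{B_{k-1}}=z_{B_{k-1}}\big]\Big),\qquad\widetilde f:=f-\frac mwY.\]
\end{definition}

The weight $m/w$ is the inverse of the probability that a given coordinate lies in the window. Since $\E\,Y(s,Z')=0$ for each fixed $s$,
\begin{equation}\label{eq:decomp}
G(f)=G(\widetilde f)+\frac mw\,Y(Z,Z).
\end{equation}
We will use the inequalities
\begin{equation}\label{eq:w}
w-1\le\frac m{100\kappa^2},\qquad m-w+1\ge0.99\,m,\qquad\frac mw\le100\kappa^2.
\end{equation}

\subsection{Bounding the First Term $G(\widetilde f)$}
A fixed window may contain coordinates that influence each other strongly. Averaging over the window makes the effect of every coordinate small.

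\begin{lemma}[Contraction]\label{lem:contract}
The score $\widetilde f$ is $\left(\frac L{99\kappa},\frac\gamma{99\kappa}\right)$-stable.
\end{lemma}
\begin{proof}
We have $\E_\pi\sum_{k\le w}g_{j_k}(s,z_{j_k})=\frac wmf(s,z)$. Hence
\[\widetilde f(s,z)=\frac mw\sum_{k=0}^{w-1}\frac1{m-k}\,\E_\pi\,\E\Big[\sum_{j\notin B_k}g_j(s,Z_j')\ \Big|\ Z'_{B_k}=z_{B_k}\Big].\]
The inner sum is an $L$-Lipschitz function of $Z'$. So replacing $z$ by $z'$ changes its conditional expectation by at most $\kappa L\,d(z_{B_k},z'_{B_k})$. Moreover, $\E_\pi d(z_{B_k},z'_{B_k})=\frac kmd(z,z')$. By \eqref{eq:w},
\[|\widetilde f(s,z)-\widetilde f(s,z')|\le\kappa L\,d(z,z')\cdot\frac1w\sum_{k=0}^{w-1}\frac k{m-k}\le\frac L{99\kappa}\,d(z,z').\]
For the mixed difference, repeat the argument with $g_j(s,\cdot)-g_j(s',\cdot)$ in place of $g_j(s,\cdot)$, and $\gamma d(s,s')$ in place of $L$.
\end{proof}

\subsection{Bounding the Second Term $Y(Z,Z)$}
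We start with an inequality on the cube that makes no regularity assumption. For $\sigma\in\{\pm1\}^w$ and $S\subseteq[w]$, let $\sigma^S$ be $\sigma$ with the signs in $S$ reversed.

\begin{lemma}[Averaged Fixed-Point Bound]\label{lem:cube}
For any $u:\{\pm1\}^w\to[-\frac12,\frac12]^w$ and uniformly random $\sigma$,
\[\Big(\E\prod_{k=1}^w\sqrt{1+\sigma_ku_k(\sigma)}\Big)^2\le\sum_{S\subseteq[w]}\E\prod_{k\in S}2\,|u_k(\sigma)-u_k(\sigma^S)|.\]
\end{lemma}
\begin{proof}
Write $\Pi(\sigma)=\prod_k(1+\sigma_ku_k(\sigma))$. Let $V$ be uniform on $[-1,1]^w$. For each $\sigma$, let $\mathcal E_\sigma$ be the event that $\sigma_kV_k\le\sigma_ku_k(\sigma)$ for all $k$. Then $\Prb[\mathcal E_\sigma]=2^{-w}\Pi(\sigma)$. Let $N$ be the number of these events that occur, and put $\nu(\sigma)=\E[N\mid\mathcal E_\sigma]$. By Jensen's inequality,
\[1\ge\Prb[N\ge1]=\sum_\sigma\Prb[\mathcal E_\sigma]\,\E\Big[\frac1N\,\Big|\,\mathcal E_\sigma\Big]\ge\E_\sigma\frac{\Pi(\sigma)}{\nu(\sigma)}.\]
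The Cauchy--Schwarz inequality now gives $(\E\sqrt\Pi)^2\le\E[\Pi/\nu]\,\E\nu\le\E\nu$.

Given $\mathcal E_\sigma$, the variables $V_k$ are independent, and each is uniform on an interval of length at least $\frac12$. For $\mathcal E_{\sigma^S}$ to occur as well, $V_k$ must lie between $u_k(\sigma)$ and $u_k(\sigma^S)$ for every $k\in S$. Summing over $S$ yields $\nu(\sigma)\le\sum_S\prod_{k\in S}2|u_k(\sigma)-u_k(\sigma^S)|$.
\end{proof}

Next, we express the sample as a function of random signs. Independently draw the ordering $\pi$, seeds $\omega_k^+,\omega_k^-$ for $k\le w$, and the maps $(\Gamma_B)_B$ from the BDP. For $\sigma\in\{\pm1\}^w$, the {\em run} of $\sigma$ starts from the empty pinning $\tau_0$ and proceeds as follows.
\begin{enumerate}
\item {\bf Fill the Window.} For $k=1,\dots,w$, form the two candidates $a_k^\pm=\omega_k^\pm(P_{j_k}^{\tau_{k-1}})$. Obtain $\tau_k$ from $\tau_{k-1}$ by assigning $a_k^{\sigma_k}$ to coordinate $j_k$.
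\item {\bf Complete the Sample.} Set $Z(\sigma)=\Gamma_{B_w}(\tau_w)$.
\item {\bf Compare the Candidates.} Set $v_k(\sigma)=g_{j_k}(Z(\sigma),a_k^+)-g_{j_k}(Z(\sigma),a_k^-)$, so that $|v_k|\le L$.
\end{enumerate}
Let $\sigma$ be uniform and independent of everything else, and put $Z=Z(\sigma)$ and $X=\sum_k\sigma_kv_k(\sigma)$. Given $(\pi,\sigma)$, the sample $Z$ has law $P$ and is independent of the unused seeds $\omega_k^{-\sigma_k}$. So given $(\pi,\sigma,Z)$, the rejected candidate at step $k$ has law $P_{j_k}^{\tau_{k-1}}$, where $\tau_{k-1}=Z_{B_{k-1}}$. Since $(\pi,\sigma)$ is independent of $Z$, we obtain
\begin{equation}\label{eq:sym}
Y(Z,Z)=\E[X\mid Z].
\end{equation}

The main step is to bound the right side of Lemma~\ref{lem:cube} for these runs.

\begin{lemma}[Summing the Damage]\label{lem:damage}
If $0<\lambda\le\frac1{2L}$ and $30\lambda\kappa\gamma w\le1$, then
\[\sum_{S\subseteq[w]}\E\prod_{k\in S}2\lambda\,|v_k(\sigma)-v_k(\sigma^S)|\le2.\]
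\end{lemma}
\begin{proof}
For a fixed $S$, compare the runs of $\sigma$ and $\sigma^S$. Let $D_k$ be the distance between their pinnings after step $k$, and let $H=d(Z(\sigma),Z(\sigma^S))$. Let $I_k$ indicate that the two runs have different pairs $(a_k^+,a_k^-)$. Both $D_{k-1}$ and $I_k$ depend on $S$ only through $S\cap[k-1]$. We record three facts.

First, $|v_k(\sigma)-v_k(\sigma^S)|\le\gamma H+2LI_k$ by \eqref{eq:add}. Second, $D_k\le D_{k-1}+1$, and $D_k=D_{k-1}$ if $k\notin S$ and $I_k=0$. Third, let $\mathcal F_{k-1}$ be generated by $\sigma$ and by the coordinates and seeds of the first $k-1$ steps. Given $\mathcal F_{k-1}$, the coordinate $j_k$ is uniform among $m-k+1$ choices. By coupling independence, the total variation distances between the two conditional marginals sum to at most $\kappa D_{k-1}$ over these choices. Applying Lemma~\ref{lem:cs} to both seeds and using \eqref{eq:w},
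\begin{equation}\label{eq:infect}
\Prb[I_k=1\mid\mathcal F_{k-1}]\le\frac{4\kappa D_{k-1}}{0.99\,m}.
\end{equation}

By the first fact, the product in the lemma is at most $\prod_{k\in S}(2\lambda\gamma H+2I_k)$. Expand this over partitions $S=S_0\sqcup S_1$, where $S_0$ selects the first summand. For $r=|S_0|$, we have $H^r\le r!\,\kappa^re^{H/\kappa}$. Averaging over $\Gamma_{B_w}$ replaces $e^{H/\kappa}$ by at most $e^{D_w}$, by the BDP. Hence the sum in the lemma is at most
\begin{equation}\label{eq:expand}
\sum_{S_0\subseteq[w]}|S_0|!\,(2\lambda\gamma\kappa)^{|S_0|}\,T_w(S_0),
\end{equation}
where we define
\[T_k(S_0):=\sum_{S_1\subseteq[k]\setminus S_0}\E\Big[e^{\theta_kD_k}\prod_{i\in S_1}2I_i\Big],\qquad\theta_k:=1+\frac{100\kappa(w-k)}m.\]
In each summand, the runs are compared with $S=S_0\cup S_1$. Note that $T_0=1$, and that $\theta_k\le2$ for $k\ge1$ by \eqref{eq:w}.

We bound $T_k$ by induction. If $k\in S_0$, then $\theta_kD_k\le\theta_{k-1}D_{k-1}+2$, so $T_k\le e^2T_{k-1}$. If $k\notin S_0$, pair each $S_1\subseteq[k-1]\setminus S_0$ with $S_1\cup\{k\}$. The two terms share $D_{k-1}$, $I_k$ and the $\mathcal F_{k-1}$-measurable factor $\prod_{i\in S_1}2I_i$. By the second fact, their remaining factors sum to at most
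\[e^{\theta_kD_{k-1}}\left(e^{\theta_kI_k}+2I_ke^{\theta_k}\right)\le e^{\theta_kD_{k-1}}(1+22I_k),\]
where we used $3e^2-1\le22$. By \eqref{eq:infect}, the conditional mean of the right side is at most
\[e^{\theta_kD_{k-1}}\left(1+\frac{100\kappa D_{k-1}}m\right)\le e^{\theta_{k-1}D_{k-1}}.\]
Thus $T_k\le T_{k-1}$ in this case. We conclude that $T_w(S_0)\le e^{2|S_0|}$. Since $\binom wr r!\le w^r$ and $2e^2\le15$, the quantity \eqref{eq:expand} is at most $\sum_{r\ge0}(15\lambda\kappa\gamma w)^r\le2$.
\end{proof}

\begin{lemma}[Bounding $Y(Z,Z)$]\label{lem:Y}
We have $\|Y(Z,Z)\|_p\le72\kappa\gamma wp+5L\sqrt{wp}$.
\end{lemma}
\begin{proof}
By \eqref{eq:sym}, it suffices to bound $\|X\|_p$. If $p>w$, then $|X|\le Lw\le L\sqrt{wp}$. Otherwise, define $\lambda$ by
\[\frac1\lambda=\max\left\{2L\sqrt{w/p},\ 30\kappa\gamma w\right\}.\]
Apply Lemma~\ref{lem:cube} to $u=\pm\lambda v$, with all randomness other than $\sigma$ fixed. Jensen's inequality and Lemma~\ref{lem:damage} give $\E\prod_k\sqrt{1\pm\lambda\sigma_kv_k}\le\sqrt2$. Since $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$,
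\[\E\,e^{\lambda|X|/2}\le2\sqrt2\,e^{\lambda^2wL^2/2}\le2\sqrt2\,e^{p/8}.\]
Finally, $x^p\le(2p/(e\lambda))^pe^{\lambda x/2}$ for $x\ge0$. Therefore
\[\|X\|_p\le\frac{2p}{e\lambda}\cdot2\sqrt2\,e^{1/8}\le\frac{2.4\,p}\lambda\le72\kappa\gamma wp+5L\sqrt{wp}.\qedhere\]
\end{proof}

\subsection{Completing the Proof}
By Lemma~\ref{lem:Y} and \eqref{eq:w},
\[\frac mw\|Y(Z,Z)\|_p\le72\kappa\gamma mp+50\kappa L\sqrt{mp}.\]
By Lemma~\ref{lem:contract} and the definition of $C_*$,
\[\|G(\widetilde f)\|_p\le\frac{C_*}{99\kappa}\left(\gamma mp+L\sqrt{mp}\right).\]
The pinning and the additive score were arbitrary, so \eqref{eq:decomp} gives $C_{\rm add}\le72\kappa+C_*/(99\kappa)$. Lemma~\ref{lem:reduce} then yields
\[C_*\le144\kappa^2+\frac2{99}C_*.\]
Since $C_*$ is finite, $C_*\le150\kappa^2$. The theorem follows from \eqref{eq:best} with the empty pinning, after dividing by $n$.\qed

\begin{thebibliography}{99}\small
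\bibitem[Aizenman et al.(1987)]{abf} M. Aizenman, D. Barsky, and R. Fern\'andez. The phase transition in a general class of Ising-type models is sharp. {\em J. Stat. Phys.}, 1987.
\bibitem[Anari et al.(2022)]{ajkpv} N. Anari, V. Jain, F. Koehler, H. T. Pham, and T.-D. Vuong. Entropic independence: optimal mixing of down-up random walks. {\em STOC}, 2022.
\bibitem[arXiv:2612.24970(2026)]{ucd} Uniform convergence and optimal agnostic learning under Dobrushin dependence. arXiv:2612.24970, 2026.
\bibitem[Bousquet and Elisseeff(2002)]{be} O. Bousquet and A. Elisseeff. Stability and generalization. {\em JMLR}, 2002.
\bibitem[Bousquet et al.(2020)]{bkz} O. Bousquet, Y. Klochkov, and N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. {\em COLT}, 2020.
\bibitem[Chen and Feng(2024)]{cf} X. Chen and W. Feng. Rapid mixing via coupling independence for spin systems with unbounded degree. arXiv preprint, 2024.
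\bibitem[Chen et al.(2024)]{cfgzz} X. Chen, W. Feng, H. Guo, X. Zhang, and Z. Zou. Deterministic counting from coupling independence. arXiv preprint, 2024.
\bibitem[Chen and Zhang(2023)]{cz} X. Chen and X. Zhang. A near-linear time sampler for the Ising model with external field. {\em SODA}, 2023.
\bibitem[Chen et al.(2020)]{clv20} Z. Chen, K. Liu, and E. Vigoda. Rapid mixing of Glauber dynamics up to uniqueness via contraction. {\em FOCS}, 2020.
\bibitem[Chen et al.(2021)]{clv21} Z. Chen, K. Liu, and E. Vigoda. Optimal mixing of Glauber dynamics: entropy factorization via high-dimensional expansion. {\em STOC}, 2021.
\bibitem[Dagan et al.(2019)]{dddj} Y. Dagan, C. Daskalakis, N. Dikkala, and S. Jayanti. Learning from weakly dependent data under Dobrushin's condition. {\em COLT}, 2019.
\bibitem[Dewasurendra(2026)]{dew} P. Dewasurendra. The sharp tail of uniform stability. arXiv:2608.24098, 2026.
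\bibitem[Ding et al.(2023)]{dss} J. Ding, J. Song, and R. Sun. A new correlation inequality for Ising models with external fields. {\em Probab. Theory Relat. Fields}, 2023.
\bibitem[Dobrushin(1970)]{dob} R. L. Dobrushin. Prescribing a system of random variables by conditional distributions. {\em Theory Probab. Appl.}, 1970.
\bibitem[Eldan et al.(2022)]{ekz} R. Eldan, F. Koehler, and O. Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. {\em Probab. Theory Relat. Fields}, 2022.
\bibitem[Feldman and Vondr\'ak(2018)]{fv18} V. Feldman and J. Vondr\'ak. Generalization bounds for uniformly stable algorithms. {\em NeurIPS}, 2018.
\bibitem[Feldman and Vondr\'ak(2019)]{fv19} V. Feldman and J. Vondr\'ak. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. {\em COLT}, 2019.
\bibitem[Fu et al.(2023)]{fu} S. Fu, Y. Lei, Q. Cao, X. Tian, and D. Tao. Sharper bounds for uniformly stable algorithms with stationary mixing process. {\em ICLR}, 2023.
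\bibitem[Gir\~ao et al.(2017)]{gkp} A. Gir\~ao, T. Kittipassorn, and K. Popielarz. Generalized majority colourings of digraphs. {\em Combin. Probab. Comput.}, 2017.
\bibitem[He and Bruna(2021)]{hb} Y. He and J. Bruna. Multi-fidelity stability for graph representation learning. arXiv preprint, 2021.
\bibitem[Jia et al.(2024)]{jfk} S. Jia, P. Frazier, and N. Kallus. Multi-armed bandits with interference. arXiv:2402.01845, 2024.
\bibitem[Kleinberg and Tardos(2002)]{kt} J. Kleinberg and \'E. Tardos. Approximation algorithms for classification problems with pairwise relationships. {\em J. ACM}, 2002.
\bibitem[Knox and \v S\'amal(2018)]{ks} F. Knox and R. \v S\'amal. Linear bound for majority colourings of digraphs. {\em Electron. J. Combin.}, 2018.
\bibitem[K\"ulske(2003)]{kulske} C. K\"ulske. Concentration inequalities for functions of Gibbs fields with application to diffraction and random Gibbs measures. {\em Comm. Math. Phys.}, 2003.
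\bibitem[Lei et al.(2020)]{llk} Y. Lei, A. Ledent, and M. Kloft. Sharper generalization bounds for pairwise learning. {\em NeurIPS}, 2020.
\bibitem[London et al.(2016)]{lhg} B. London, B. Huang, and L. Getoor. Stability and generalization in structured prediction. {\em JMLR}, 2016.
\bibitem[Mohri and Rostamizadeh(2010)]{mr} M. Mohri and A. Rostamizadeh. Stability bounds for stationary $\varphi$-mixing and $\beta$-mixing processes. {\em JMLR}, 2010.
\bibitem[Nguyen-Cung and Nguyen(2026a)]{nn1} T. Nguyen-Cung and B. T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026.
\bibitem[Nguyen-Cung and Nguyen(2026b)]{nn2} T. Nguyen-Cung and B. T. Nguyen. Algorithmic stability I: concentration in Hilbert space. arXiv:2611.39677, 2026.
\bibitem[Rakhlin et al.(2015)]{rst} A. Rakhlin, K. Sridharan, and A. Tewari. Sequential complexities and uniform martingale laws of large numbers. {\em Probab. Theory Relat. Fields}, 2015.
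\bibitem[Shalev-Shwartz et al.(2010)]{sss} S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Learnability, stability and uniform convergence. {\em JMLR}, 2010.
\bibitem[Simon(1980)]{simon} B. Simon. Correlation inequalities and the decay of correlations in ferromagnets. {\em Comm. Math. Phys.}, 1980.
\bibitem[Ugander and Yin(2023)]{uy} J. Ugander and H. Yin. Randomized graph cluster randomization. {\em J. Causal Inference}, 2023.
\bibitem[Zhang et al.(2019)]{zlww} R. Zhang, X. Liu, Y. Wang, and L. Wang. McDiarmid-type inequalities for graph-dependent variables and stability bounds. {\em NeurIPS}, 2019.
\end{thebibliography}

\appendix
\section{Proof of Proposition \ref{prop:infl}}
We may assume $n\ge2$. We color the coordinates so that influences within a color are weak, and then sample one color at a time.

\medskip\noindent{\bf Step 1: Coloring.} Let $r=\lceil16(\eta+1)\rceil$. We claim that there is an $r$-coloring of $[n]$ in which
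\begin{equation}\label{eq:color}
\sum_{l\text{ with the color of }j}A_{lj}\le\frac18\quad\text{for every }j.
\end{equation}
The argument is the one for majority colorings \citep{gkp,ks}. Choose a stochastic matrix $Q$ with zero diagonal, positive off-diagonal entries and $Q_{jl}\ge A_{lj}/(\eta+1)$. Let $\rho$ be its stationary distribution, which is positive. Take a coloring that minimizes the sum of $\rho_jQ_{jl}$ over ordered pairs of the same color.

For fixed $j$, the weights $\rho_jQ_{jl}+\rho_lQ_{lj}$ sum over $l$ to $2\rho_j$. Recoloring $j$ cannot decrease the objective, so the color of $j$ carries weight at most $2\rho_j/r$. Hence the left side of \eqref{eq:color} is at most $2(\eta+1)/r\le\frac18$.

\medskip\noindent{\bf Step 2: Weights.} Fix $B$. Order the coordinates with $B$ first, followed by the free coordinates of colors $1,\dots,r$. Let $\Gamma_B$ be the sequential sampler in this order. Working backwards, define
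\[c_j=1+4\sum_{l\notin B,\ l\text{ after }j}A_{lj}c_l.\]
Put $q=2+8\eta$. We claim that $c_j\le q^{r-i+1}$ for a free coordinate $j$ of color $i$. Indeed, by backward induction and \eqref{eq:color},
\[c_j\le1+\tfrac12q^{r-i+1}+4\eta q^{r-i}\le q^{r-i+1}.\]
For $j\in B$, we have $c_j\le1+4\eta q^r\le q^{r+1}$. So $c_j\le\kappa:=q^{r+1}$ for all $j$.

\medskip\noindent{\bf Step 3: Exponential Moment.} Fix pinnings $\tau,\tau'$ on $B$, and let $\xi_l$ indicate that $\Gamma_B(\tau)$ and $\Gamma_B(\tau')$ differ at $l$. For free $l$, Lemma~\ref{lem:cs} and the triangle inequality bound the conditional probability of $\xi_l=1$ by $2\sum_{j\text{ before }l}A_{lj}\xi_j$. Since $e^t-1\le2t$ on $[0,1]$,
\[\E\big[e^{c_l\xi_l/\kappa}\mid\text{earlier steps}\big]\le\exp\Big(\frac{4c_l}\kappa\sum_{j\text{ before }l}A_{lj}\xi_j\Big).\]
Integrate the free coordinates out of $\exp(\sum_l\xi_l/\kappa)$ from last to first. When we reach $l$, the coefficient of $\xi_l$ is exactly $c_l/\kappa$. We obtain
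\[\E\exp\Big(\frac1\kappa\sum_l\xi_l\Big)\le\exp\Big(\frac1\kappa\sum_{j\in B}c_j\xi_j\Big)\le e^{d(\tau,\tau')}.\]
This is the $\kappa$-BDP.\qed

\section{Proof of Proposition \ref{prop:deg}}
Let $\Gamma_B$ be the sequential sampler in a uniformly random order. We control the damage until few free vertices remain, and then use the fact that these vertices form small components. Write $\dist$ for graph distance, and set
\[R=\lceil2\eta\rceil,\qquad\theta_*=\frac1{2R},\qquad\varepsilon=\frac1{(30\Delta)^2},\qquad\Lambda=\left(\frac e\varepsilon\right)^{40R\eta},\qquad\kappa=8R\Lambda.\]
Fix pinnings $\tau,\tau'$ on $B$, and let $D$ be the set where they differ. We may assume $D\ne\emptyset$ and $B\ne[n]$.

\medskip\noindent{\bf Step 1: Influence Decays with Distance.} This step follows \citet{cfgzz}. Write $t_l=\TV(P_l^\tau,P_l^{\tau'})$. We claim that for every $k\ge0$,
\begin{equation}\label{eq:decay}
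\sum_{l\notin B:\ \dist(l,D)>kR}t_l\le\eta\,2^{-k}|D|.
\end{equation}
We use induction on $k$, for all pairs of pinnings at once. The case $k=0$ follows from coupling independence.

For the inductive step, let $(X,X')$ be an optimal coupling of $P^\tau$ and $P^{\tau'}$. The spheres $\{l:\dist(l,D)=r\}$ for $1\le r\le R$ are disjoint. So one of them, say $S$ with radius $r$, contains at most $\eta|D|/R\le|D|/2$ disagreements in expectation. Let $O=\{l:\dist(l,D)>r\}$ and $B'=S\cup(B\cap O)$. For $l\in O\setminus B$, the Markov property gives
\[P_l^\tau=\E P_l^{X_{B'}}\quad\text{and}\quad P_l^{\tau'}=\E P_l^{X'_{B'}}.\]
The pinnings $X_{B'}$ and $X'_{B'}$ differ on a set $D'\subseteq S$ with $\E|D'|\le|D|/2$. A vertex farther than $(k+1)R$ from $D$ lies in $O$ and is farther than $kR$ from $D'$. The induction hypothesis and convexity of total variation prove \eqref{eq:decay} for $k+1$.

In particular, $t_l=0$ when $\dist(l,D)=\infty$, and we omit such vertices below. For $0\le\theta\le\theta_*$ and $x\ge0$, convexity gives $e^{\theta x}-1\le(\theta/\theta_*)e^{\theta_*x}$. Grouping vertices by $kR<\dist(l,D)\le(k+1)R$, we get
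\begin{equation}\label{eq:weighted}
\sum_{l\notin B}t_l\left(e^{\theta\,\dist(l,D)}-1\right)\le2R\theta\,\eta|D|\sum_{k\ge0}2^{-k}e^{(k+1)/2}\le20R\eta\,\theta|D|.
\end{equation}

\medskip\noindent{\bf Step 2: Early Damage.} Call a vertex set {\em rooted} if it contains $D$ and each of its connected components meets $D$. Let $m=n-|B|$. Run the sampler from $\tau$ and $\tau'$, with the same order and seeds, until $u=\lfloor\varepsilon m\rfloor$ free vertices remain.

We maintain a rooted set $T$ that contains all disagreements. Initially $T=D$. When a new disagreement appears at $l$, add to $T$ a shortest path from $l$ to the earlier disagreements. Suppose that $i$ free vertices remain before a step, and let $T^+$ be the set after it. The next vertex is uniform among these $i$. By Lemma~\ref{lem:cs} and \eqref{eq:weighted}, applied to the current pinnings,
\[\E\big[e^{\theta|T^+|}\mid\text{past}\big]\le e^{\theta|T|}\Big(1+\frac{40R\eta\,\theta|T|}i\Big)\le\exp\Big(\theta\Big(1+\frac{40R\eta}i\Big)|T|\Big)\]
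for $\theta\le\theta_*$. Since $\sum_{i=u+1}^m1/i\le1+\log(1/\varepsilon)$, the product of the factors $1+40R\eta/i$ is at most $\Lambda$. Starting from $\theta=\theta_*/\Lambda$ and iterating backwards, we find that the final set $T$ satisfies
\begin{equation}\label{eq:T}
\E\,e^{\theta_*|T|/\Lambda}\le e^{\theta_*|D|}.
\end{equation}

\medskip\noindent{\bf Step 3: Late Damage.} Let $U$ be the set of remaining free vertices. Let $T^*$ be the union of $T$ and those components of $G[U]$ that are adjacent to a current disagreement. Every other component has the same boundary values in both runs. By the Markov property, the two runs fill it identically. So the final distance $H=d(\Gamma_B(\tau),\Gamma_B(\tau'))$ is at most $|T^*|$.

The set $T^*$ is rooted and $T^*\setminus T\subseteq U$. Thus either $|T^*|\le2|T|$, or at least half of $T^*$ lies in $U$. Let $N$ be the largest size of a rooted set with at least half of its vertices in $U$, and put $N=0$ if there is none. Then $H\le2|T|+N$.

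A breadth-first search from $D$ encodes a rooted set of size $y$ by a binary string of length $\Delta y$ with at most $y$ ones. So there are at most $(e\Delta)^y$ such sets. The set $U$ is a uniform $u$-subset of the free vertices, so it contains any given $k$ vertices with probability at most $\varepsilon^k$. Hence, for $y\ge1$,
\[\Prb[N=y]\le(e\Delta)^y\,2^y\,\varepsilon^{y/2}=(e/15)^y,\qquad\text{and so}\qquad\E\,e^N\le\sum_{y\ge0}(e^2/15)^y\le2.\]
Finally, $4/\kappa=\theta_*/\Lambda$ and $2/\kappa\le1$. The Cauchy--Schwarz inequality and \eqref{eq:T} give
\[\E\,e^{H/\kappa}\le\left(\E\,e^{4|T|/\kappa}\cdot\E\,e^{2N/\kappa}\right)^{1/2}\le\sqrt2\,e^{\theta_*|D|/2}\le e^{|D|}.\]
This is the $\kappa$-BDP, and $\kappa=(2\Delta)^{O(\eta^2)}$.\qed
\end{document}
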